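# Perfectly Trained Learned Proximal Networks Erase Weak Priors and Invent Nonconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Learned Proximal Network (LPN) is the gradient of an $\alpha$-strongly convex network, a design that makes Plug-and-Play (PnP) methods converge for any weights. We ask which prior an LPN learns when its size, its training data and its training accuracy under the mean-squared error are unlimited. First, if the centered prior is dominated in convex order by a Gaussian whose Wiener gain is at most $\alpha/2$, the LPN learns nothing but the mean, and PnP becomes Tikhonov regularization. This holds in every dimension, and $\alpha/2$ is sharp. It determines the critical modulus of every prior up to a universal constant. Second, for every $\alpha\in(0,1)$ there are strongly log-concave priors on $\mathbb R^2$ whose posterior means are contractions, but whose perfectly trained LPNs have arbitrarily large Lipschitz constants. The learned objective then has several global minimizers for some observation. Averaging the training target with the noisy input removes both effects exactly when the weight on the input is at least $\alpha$.

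## 1. Introduction

A linear inverse problem asks for a signal in $\mathbb R^n$ given noisy measurements $y$ of its image under a matrix $A$. A standard estimate minimizes

$$F(x):=\frac{\eta}{2}\|Ax-y\|^2+R(x),\tag{1.1}$$

where the regularizer $R$ encodes a prior. PnP methods [19] specify $R$ through a denoiser $f$. The PnP form of proximal gradient descent is

$$x_{k+1}:=f\big(x_k-\eta A^T(Ax_k-y)\big).\tag{PnP-PGD}$$

An LPN [6] is a denoiser $f=\alpha I+\nabla\psi_\theta$, where $\psi_\theta$ is an input convex neural network (ICNN) and $0<\alpha<1$. Pritchard and Parhi [15] prove that, for standard activations and $\eta\|A\|^2<1$, (PnP-PGD) with any LPN converges to a critical point of an objective (1.1). Their theorem covers arbitrarily bad training. We study the opposite extreme: what is $R$ when training is perfect?

### 1.1. A Training Perspective

Let $X$ be drawn from the prior, with $\mathbb E\|X\|^2<\infty$. Let $Y=X+\sigma Z$, where $Z$ is an independent standard Gaussian. The networks in [15] are trained on the loss

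$$\mathcal L(f):=\mathbb E\|f(Y)-X\|^2\tag{1.2}$$

with $\sigma^2=0.1$ and $\alpha=0.8$.

The unconstrained minimizer of (1.2) is the posterior mean $m(y)=\mathbb E[X\mid Y=y]$. It is the gradient of a convex function [9], so with $\alpha=0$ the architecture would lose nothing in the limit. With $\alpha>0$ it must give up every slope below $\alpha$.

For a Gaussian prior, training simply raises the small eigenvalues of the Wiener filter to $\alpha$. One might expect the same in general, with small slopes raised and large slopes left alone. We show that large slopes can vanish entirely, and that arbitrarily large new ones can appear.

### 1.2. Existing Results

Fang, Buchanan and Sulam [6] analyze how the choice of loss determines the denoiser that training targets. Nguyen, Bostan and Unser [14] learn constrained scalar shrinkage functions under the squared error. The limitations of ICNNs in [8, 10] concern a fixed architecture or a size budget. The effects studied here persist at infinite size.

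Mathematically, our problem is a least-squares projection onto gradients of convex functions. In one dimension this is isotonic regression, and a closely related projection of the score is studied in [7]. In higher dimensions it belongs to the class of screening problems of Rochet and Choné [16]. For such problems, $C^1$ and interior $C^{1,1}$ regularity are known on bounded domains [4, 13]. We know of no earlier analysis of the minimizer of (1.2) at a fixed positive modulus.

### 1.3. Contributions

Write $w(K):=K^2/(K^2+\sigma^2)$ for the Wiener gain of a Gaussian signal of variance $K^2$.

**A sharp threshold for learning nothing.** If the centered prior is dominated by $\mathcal N(0,K^2I)$ and $\alpha\ge 2w(K)$, the learned regularizer is an isotropic quadratic (Theorem 4.2). The factor $2$ is optimal. For every prior, the smallest modulus at which this happens is comparable to the Wiener gain of its subgaussian constant (Corollary 4.3).

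**A bound for general priors.** Suppose a signal consists of low-complexity structure of any amplitude, plus weak texture. Then the trainable part of the LPN returns the structure and discards the texture, up to a dimension-free error (Theorem 4.5).

**Nonconvexity from log-concave data.** A smooth perturbation of a planar Gaussian sends the Lipschitz constant of the trained LPN to infinity as the size of the perturbation tends to zero (Theorem 4.6). As a result, (PnP-PGD) can have several fixed points even when $A=I$ (Corollary 4.7).

**A remedy.** Training on the target $\alpha Y+(1-\alpha)X$ removes both effects without changing the architecture (Proposition 4.8).

## 2. Preliminaries

Throughout, $G$ is a standard Gaussian vector independent of everything else, and $\|U\|_{L^2}:=(\mathbb E\|U\|^2)^{1/2}$. The density $p$ of $Y$ is smooth and positive. Tweedie's formulas read

$$m(y)=y+\sigma^2\nabla\log p(y),\qquad \nabla m(y)=\sigma^{-2}\operatorname{Cov}(X\mid Y=y)\succeq0.\tag{2.1}$$

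We measure the strength of a prior in two ways.

**Definition 2.1 (Convex domination).** We write $U\preceq KG$ if $\mathbb E\phi(U)\le\mathbb E\phi(KG)$ for every Lipschitz convex $\phi:\mathbb R^n\to\mathbb R$.

This forces $\mathbb EU=0$. By monotone convergence, the inequality extends to all finite convex $\phi$. Domination is preserved by mixing laws and by increasing $K$.

**Definition 2.2 (Subgaussian vector).** A centered vector $U$ is *$K$-subgaussian* if $\mathbb Ee^{\langle u,U\rangle}\le e^{K^2\|u\|^2/2}$ for all $u$. We denote by $K_{\rm sg}\in[0,\infty]$ the least such $K$ for $X-\mathbb EX$.

If $U\preceq KG$, then $U$ is $K$-subgaussian. The converse below strengthens Talagrand's comparison theorem. We use it only in Corollary 4.3.

**Theorem 2.3 (van Handel [18]).** *There is a universal constant $c_*\ge1$ such that every $K$-subgaussian vector $U$, in any dimension, satisfies $U\preceq c_*KG$.*

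## 3. Perfectly Trained LPNs

An ICNN [1] is a scalar network with layers $z_{i+1}=\varrho(W_iz_i+H_ix+b_i)$, where the $W_i$ have nonnegative entries. We allow any width and depth. We fix a convex activation $\varrho$ with $\sup_t|\varrho(t)-\max(t,0)|<\infty$. This includes ReLU, softplus and the Huberized ReLU of [15].

**Definition 3.1 (LPN [6, 15]).** An *LPN of modulus $\alpha\in(0,1)$* is a selection $f\in\partial\Psi$, where $\Psi=\psi_\theta+\frac\alpha2\|\cdot\|^2$ for an ICNN $\psi_\theta$. Its regularizer is $R=\Psi^*-\frac12\|\cdot\|^2$. For $\lambda\in(0,1]$, the *averaged LPN* $f^{(\lambda)}=(1-\lambda)I+\lambda f$ has modulus $\alpha_\lambda=1-\lambda(1-\alpha)$.

A sequence of LPNs of modulus $\alpha$ is *minimizing* if its losses tend to the infimum of (1.2) over all such LPNs. Let $\mathcal C\subset L^2(p;\mathbb R^n)$ consist of the fields that agree almost everywhere with the gradient of a finite convex function. The next result is routine, and we prove it in Section SM1.

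**Proposition 3.2 (The ideal LPN).** *The set $\mathcal C$ is a closed convex cone. Gradients of ICNNs are dense in it, as are gradients of smooth Lipschitz convex functions with bounded Hessian. Every minimizing sequence converges in $L^2(p)$ to*

$$f_\alpha^\star:=\alpha I+g^\star,$$

*where $g^\star$ is the projection of $m-\alpha I$ onto $\mathcal C$. It is the unique element of $\mathcal C$ satisfying*

$$\mathbb E\langle X-\alpha Y-g^\star(Y),\,g(Y)\rangle\le0\quad\text{for all }g\in\mathcal C,\text{ with equality for }g=g^\star.\tag{3.1}$$

We call $f^\star_\alpha$ the *ideal LPN*.

**Definition 3.3 (Collapse).** The prior *collapses at $\alpha$* if $f_\alpha^\star(y)=\alpha y+(1-\alpha)\mathbb EX$. The corresponding regularizer is $\frac{1-\alpha}{2\alpha}\|x-\mathbb EX\|^2$, up to a constant.

Collapse is invariant under translation of the prior. For centered $X$, by (3.1), it is equivalent to

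$$\mathbb E\langle X-\alpha Y,\,g(Y)\rangle\le0\quad\text{for all }g\in\mathcal C.\tag{3.2}$$

Monotonicity of $g$ gives $\mathbb E\langle Y,g(Y)\rangle\ge0$, so collapse persists when $\alpha$ increases. The *critical modulus* $\alpha_c$ is the infimum of the collapsing moduli, or $1$ if there are none.

**Remark 3.4 (Gaussian priors and their mixtures).** If $X\sim\mathcal N(0,\Sigma)$, integration by parts gives

$$\mathbb E\langle X-\alpha Y,\nabla\phi(Y)\rangle=\mathbb E\operatorname{tr}\big[((1-\alpha)\Sigma-\alpha\sigma^2I)\nabla^2\phi(Y)\big].$$

Condition (3.2) is linear in the law of $X$. Hence every mixture of centered Gaussians with covariances at most $K^2I$ collapses when $\alpha\ge w(K)$. At $\alpha=0.8$, this covers sparse, union-of-subspaces and scale-mixture Gaussian models with variances up to $4\sigma^2$. All of them yield the regularizer $\frac18\|x\|^2$.

## 4. Analysis of the Learned Prior

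### 4.1. Collapse to Tikhonov Regularization

Set $K_\alpha^2:=\frac{\alpha}{2-\alpha}\sigma^2$, so that $2w(K_\alpha)=\alpha$. The key identity is

$$(2-\alpha)^2K_\alpha^2+(1-\alpha)^2\sigma^2=\sigma^2.\tag{4.1}$$

For $X\preceq K_\alpha G$, it shows that $Y+(X-\alpha Y)$ is dominated by pure noise, which is in turn dominated by $Y$. We state this conditionally on a label, for use in Section 4.2.

**Lemma 4.1.** *Let $J$ be a finite-valued random label and $T$ a random vector, with $(X,J,T)$ independent of $Z$. Suppose that $T\preceq K_\alpha G$ conditionally on $J$. Define*

$$S:=\mathbb E[X\mid J],\qquad Y^+:=S+(2-\alpha)T+(1-\alpha)\sigma Z.$$

*Then $\mathbb E\langle g(Y),Y^+-Y\rangle\le0$ for all $g\in\mathcal C$.*

*Proof.* By density, take $g=\nabla\phi$ with $\phi$ Lipschitz and convex. Condition on $(J,Z)$. Domination, (4.1) and Jensen's inequality give, in this order,

$$\mathbb E\phi(Y^+)\le\mathbb E\phi\big(S+(2-\alpha)K_\alpha G+(1-\alpha)\sigma Z\big)=\mathbb E\phi(S+\sigma Z)\le\mathbb E\phi(Y).$$

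The claim follows from $\langle\nabla\phi(Y),Y^+-Y\rangle\le\phi(Y^+)-\phi(Y)$. ∎

**Theorem 4.2 (Sharp conditions for collapse).** *Let $\alpha\in(0,1)$ and $K>0$.*

1. *If $X-\mathbb EX\preceq KG$ and $\alpha\ge2w(K)$, the prior collapses at $\alpha$.*
2. *If $\alpha<2w(K)$, some two-point prior $X\preceq KG$ on $\mathbb R$ does not collapse at $\alpha$.*
3. *If the prior collapses at $\alpha$, then $K_{\rm sg}<\infty$ and $\alpha\ge w(K_{\rm sg})$. Gaussian priors attain this bound.*

*Proof.* Assume $\mathbb EX=0$.

(1) Here $K\le K_\alpha$. Apply Lemma 4.1 with constant $J$ and $T=X$. Then $Y^+-Y=X-\alpha Y$, which gives (3.2).

(2) Let $X=K\,\mathbb E[G\mid\mathbf 1_{\{G>t\}}]$, so that $X\preceq KG$ by Jensen's inequality. As $t\to\infty$, its upper value is $x_+\sim Kt$ and has probability $\exp(-(1+o(1))x_+^2/2K^2)$. Its lower value $x_-$ tends to $0$.

Choose $c$ with $\max\{1,\frac1{2w(K)}\}<c<\frac1\alpha$, and test (3.2) with $g=\mathbf 1_{(cx_+,\infty)}$. Given $X=x_+$ and $Y>cx_+$, the mean of $X-\alpha Y$ is $(1-\alpha c)x_+-O(1)$, which tends to $+\infty$. The upper value therefore contributes at least

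$$\exp\Big(-\frac{x_+^2}{2}\Big[\frac1{K^2}+\frac{(c-1)^2}{\sigma^2}+o(1)\Big]\Big).$$

The lower value contributes at most $\exp(-\frac{x_+^2}2[\frac{c^2}{\sigma^2}-o(1)])$ in absolute value. The condition $c>1/(2w(K))$ is the same as $c^2-(c-1)^2>\sigma^2/K^2$. Thus the first contribution dominates, and (3.2) fails for large $t$.

(3) Put $s=\sigma^2/(1-\alpha)$. Write $X-\alpha Y=(1-\alpha)Y-\sigma Z$ and integrate by parts in $Z$. Then (3.2) gives

$$\mathbb E\big[s\Delta\phi(Y)-\langle Y,\nabla\phi(Y)\rangle\big]\ge0\tag{4.2}$$

for smooth Lipschitz convex $\phi$ with bounded Hessian.

We now use the semigroup interpolation of Stein's method (see [12]). For Lipschitz convex $\phi$ and $t>0$, let

$$\phi_t(y)=\mathbb E\phi\big(e^{-t}y+\sqrt{s(1-e^{-2t})}\,G\big).$$

This function is admissible in (4.2), and $\partial_t\phi_t=s\Delta\phi_t-\langle y,\nabla\phi_t\rangle$. Hence $\mathbb E\phi_t(Y)$ is nondecreasing. Comparing $t\to0$ with $t\to\infty$ gives $Y\preceq\sqrt s\,G$.

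Testing with exponentials and cancelling the factor from $\sigma Z$ gives $K_{\rm sg}^2\le s-\sigma^2$. This is the inequality $w(K_{\rm sg})\le\alpha$. Remark 3.4 shows that Gaussians attain it. ∎

The example in part 2 also shows that collapse is not a pointwise clipping of slopes. By (2.1), its posterior mean reaches the slope $(x_+-x_-)^2/4\sigma^2$, which is unbounded in $t$. Yet for $\alpha\ge 2w(K)$, its ideal LPN has slope $\alpha$ everywhere.

**Corollary 4.3 (The critical modulus).** *For every prior, dimension and noise level, with $w(\infty):=1$,*

$$w(K_{\rm sg})\le\alpha_c\le2c_*^2\,w(K_{\rm sg}).$$

*Proof.* The lower bound is Theorem 4.2(3). Theorems 2.3 and 4.2(1) give $\alpha_c\le2w(c_*K_{\rm sg})$, a bound that is trivial when its right side is at least $1$. Finally, $w(c_*K)\le c_*^2w(K)$. ∎

Collapse also governs the reconstructions of finite networks that are trained well enough.

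**Corollary 4.4 (PnP becomes Tikhonov regularization).** *Suppose the prior collapses at $\alpha$, and let $(f_j)$ be minimizing. Fix $A$, $y$, $x_0$, $\lambda\in(0,1]$ and $\eta>0$ with $\eta\|A\|^2<1$. Let*

$$\hat x:=\operatorname*{argmin}_x\ \frac\eta2\|Ax-y\|^2+\frac{1-\alpha_\lambda}{2\alpha_\lambda}\|x-\mathbb EX\|^2.$$

*Then the iterates $x_k^{(j)}$ of (PnP-PGD) with denoiser $f_j^{(\lambda)}$ satisfy $\lim_{j}\limsup_{k}\|x_k^{(j)}-\hat x\|=0$.*

*Proof.* With the ideal LPN, the iteration is an $\alpha_\lambda$-contraction with fixed point $\hat x$. After subtracting constants, the ICNNs of $f_j$ converge locally uniformly to an affine function (Section SM1). By convexity, their subgradients then converge locally uniformly.

On the ball of radius $\|x_0-\hat x\|+1$ about $\hat x$, the $j$th iteration map is therefore within some $\varepsilon_j\to0$ of the contraction. Once $\varepsilon_j\le1-\alpha_\lambda$, the ball is invariant and

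$$\|x_k^{(j)}-\hat x\|\le\alpha_\lambda^k\|x_0-\hat x\|+\frac{\varepsilon_j}{1-\alpha_\lambda}.\qquad∎$$

### 4.2. Structure and Texture

Images have strong coarse components, so an image prior should not be expected to collapse entirely. The next bound applies to every prior. It shows that weak components are still discarded, even when they depend on the strong ones.

**Theorem 4.5 (The ideal LPN discards texture).** *Let $J$, $S$ and $T$ be as in Lemma 4.1, where $J$ takes at most $M$ values. Then*

$$\big\|f_\alpha^\star(Y)-\alpha Y-(1-\alpha)S\big\|_{L^2}\le10\Big(\sigma\sqrt{\log M}+\|X-S-T\|_{L^2}\Big).$$

*Proof.* Set $V=X-S-T$ and $\rho=\sigma\sqrt{\log M}+\|V\|_{L^2}$. For $g\in\mathcal C$, put

$$\Delta_g=g(Y)-(1-\alpha)S,\qquad W=(1-\alpha)(T+V)-\alpha\sigma Z.$$

Then $\alpha Y+g(Y)-X=\Delta_g-W$. Hence $g^\star$ minimizes

$$\mathcal E(g):=\|\Delta_g\|_{L^2}^2-2\,\mathbb E\langle\Delta_g,W\rangle.$$

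We have $W=(Y^+-Y)+(2-\alpha)V$ and $\mathbb E[Y^+-Y\mid J]=0$. Lemma 4.1 therefore gives

$$\mathcal E(g)\ge\|\Delta_g\|_{L^2}^2-4\rho\|\Delta_g\|_{L^2}.\tag{4.3}$$

For an upper bound, let $\hat S(y)$ be the value of $S$ nearest to $y$. It is the gradient of $\max_s(\langle s,y\rangle-\frac12\|s\|^2)$, where $s$ ranges over the values of $S$. Thus $(1-\alpha)\hat S\in\mathcal C$.

For a random vector $N$, define

$$N^\sharp:=\max_{s\ne S}\Big\langle N,\frac{s-S}{\|s-S\|}\Big\rangle_+,$$

with an empty maximum equal to $0$. If $N$ is $K$-subgaussian given $J$, integrating the union bound gives

$$\mathbb E(N^\sharp)^2\le2K^2(1+\log(M-1))\le4K^2\log M$$

for $M\ge2$. The final bound also holds for $M=1$.

Since $K_\alpha\le\sigma$, this applies to $N_1=T+\sigma Z$ with $K^2=2\sigma^2$, and to $N_2=\alpha\sigma Z-(1-\alpha)T$ with $K^2=\sigma^2$. From $\|Y-\hat S(Y)\|\le\|Y-S\|$ we obtain

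$$\|\hat S(Y)-S\|\le2(N_1^\sharp+\|V\|),$$

so $\|\hat S(Y)-S\|_{L^2}\le6\rho$. Moreover,

$$-\langle\hat S(Y)-S,W\rangle\le\|\hat S(Y)-S\|\,(N_2^\sharp+\|V\|),$$

and the last factor has $L^2$ norm at most $2\rho$. It follows that

$$\mathcal E(g^\star)\le\mathcal E((1-\alpha)\hat S)\le36\rho^2+24\rho^2.$$

Together with (4.3), this gives $\|\Delta_{g^\star}\|_{L^2}\le10\rho$. ∎

For example, let $X=S_0+T$, where $T\preceq K_\alpha G$ given $S_0$, and the range of $S_0$ is covered by $M$ balls of radius $\sigma$. Take $J$ to be the first ball containing $S_0$. The bound is then at most $10\sigma(\sqrt{\log M}+2)$, whereas the discarded texture can have norm of order $\sigma\sqrt n$.

### 4.3. Nonconvexity from Log-Concave Data

If the prior is log-concave, so is $p$. By (2.1), the posterior mean is then nonexpansive, and its regularizer is convex. By analogy with Caffarelli's contraction theorem [3], one might expect the ideal LPN to inherit this. In fact it obeys no uniform Lipschitz bound, even near a Gaussian.

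By scaling, take $\sigma=1$. Fix $0<w_2<\alpha<w_1<1$. Let $\mu_0$ be the centered Gaussian on $\mathbb R^2$ whose independent coordinates have variances $w_i/(1-w_i)$. Define

$$d\mu_\varepsilon:=\big(1+\varepsilon(\bar c-\cos x_1)\sin x_2\big)\,d\mu_0,\qquad\bar c:=\int\cos x_1\,d\mu_0.$$

**Theorem 4.6 (Lipschitz blow-up).** *For small $\varepsilon>0$, the prior $\mu_\varepsilon$ is strongly log-concave, and its posterior mean has Lipschitz constant $w_1+O(\varepsilon)<1$. Its ideal LPN satisfies*

$$\operatorname{Lip}(f_\alpha^\star)\to\infty\qquad\text{as }\varepsilon\downarrow0.$$

The proof compares two estimates on the range of $g^\star$. The perturbation bends this range by an amount of order $\varepsilon$. A Lipschitz bound would force the range to be essentially convex and to have local area $O(\varepsilon^2)$, which leaves no room for the bend.

*Proof.* Put $q_i=1-w_i$, $a=w_1-\alpha>0$ and $b=\alpha-w_2>0$. Under $\mu_0$, the density $p_0$ of $Y$ is Gaussian with variances $1/q_i$. Given $Y=y$, the $X_i$ are independent with laws $\mathcal N(w_iy_i,w_i)$. Under $\mu_\varepsilon$, the density of $Y$ is therefore $p_\varepsilon=(1+\varepsilon h)p_0$, where $h(y)=h_1(y_1)h_2(y_2)$ and

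$$h_1(t)=\bar c-e^{-w_1/2}\cos(w_1t),\qquad h_2(t)=e^{-w_2/2}\sin(w_2t).$$

Write $\mathbb E_\varepsilon$ for integration against $p_\varepsilon$. Note that $h_1$ is even, $\mathbb E_0h_1=0$, and $h_2$ is odd. By (2.1),

$$m(y)-\alpha y=(ay_1,-by_2)+\frac{\varepsilon\nabla h}{1+\varepsilon h}.\tag{4.4}$$

All perturbations have bounded derivatives, so the first two claims follow.

Let $\bar g(y)=(ay_1,0)\in\mathcal C$. For $g=(g_1,g_2)\in\mathcal C$, put $e=g-\bar g$. By (4.4),

$$\mathcal L(\alpha I+g)-\mathcal L(\alpha I+\bar g)=\mathbb E_\varepsilon\|e\|^2+2b\,\mathbb E_0[y_2g_2]-2\varepsilon\,\mathbb E_0\langle e,u\rangle,\tag{4.5}$$

where $u:=\big(h_1'h_2,\ h_1(h_2'-by_2h_2)\big)$.

Suppose, for a contradiction, that $g=g^\star=\nabla\psi$ is $\Lambda$-Lipschitz along a sequence $\varepsilon\downarrow0$. Below, the positive constants $c$ and $C$ may depend on $\Lambda,\alpha,w_1,w_2$, but not on $\varepsilon$.

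**Step 1: $g$ is close to $\bar g$.** Integration by parts gives $\mathbb E_0[y_2g_2]=q_2^{-1}\mathbb E_0[\partial_2g_2]\ge0$. At the minimizer, (4.5) is nonpositive. By Cauchy–Schwarz,

$$\|e\|_{L^2(p_0)}\le C\varepsilon,\qquad\mathbb E_0[\partial_2g_2]\le C\varepsilon^2.\tag{4.6}$$

With the Lipschitz bound, this implies $g\to\bar g$ locally uniformly.

**Step 2: bending lowers the loss.** Let $\mathbf n=(0,1)$ and

$$\Theta(z):=\frac{z-\mathbf n}{\|z-\mathbf n\|}+\mathbf n=\Big(z_1+z_1z_2,\ \frac{z_1^2}{2}\Big)+O(\|z\|^3).$$

The remainder bound is global because $\Theta$ is bounded. Since $\Theta$ is the gradient of $\|z-\mathbf n\|+z_2$, for each $\tau>0$ the cone $\mathcal C$ contains

$$\frac a\tau\Theta(\tau y)=\bar g(y)+\tau v(y)+O(\tau^2\|y\|^3),\qquad v:=a\Big(y_1y_2,\ \frac{y_1^2}{2}\Big).$$

We have $\mathbb E_0[y_2v_2]=0$. Integration by parts gives $\mathbb E_0[y_1^2h_1]=q_1^{-1}\mathbb E_0[y_1h_1']$ and $\mathbb E_0[h_2']=q_2\mathbb E_0[y_2h_2]$. Since $q_2-b=1-\alpha$,

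$$c_0:=\mathbb E_0\langle v,u\rangle=a\Big(1+\frac{1-\alpha}{2q_1}\Big)\,\mathbb E_0[y_1h_1']\;\mathbb E_0[y_2h_2].$$

This is positive, because $\mathbb E_0[y_i\sin(w_iy_i)]>0$. For this competitor and $\tau\le1$, (4.5) is at most $C\tau^2-2c_0\varepsilon\tau$. Choosing $\tau=c_0\varepsilon/C$ makes it at most $-c\varepsilon^2$.

The minimizer does at least as well, and the first two terms of (4.5) are nonnegative. Hence $\mathbb E_0\langle e,u\rangle\ge c\varepsilon$.

We next express this bound through $g_2$ alone. The function

$$H(t)=e^{q_2t^2/2}\int_t^\infty h_2(s)e^{-q_2s^2/2}\,ds$$

is even and bounded, and it solves $q_2tH-H'=h_2$. Using $\partial_2e_1=\partial_1g_2$ and integrating by parts twice,

$$\mathbb E_0[e_1h_1'h_2]=\mathbb E_0[(\partial_1g_2)h_1'H]=\mathbb E_0\big[g_2(q_1y_1h_1'-h_1'')H\big].$$

Consequently,

$$\mathbb E_0[g_2\,\omega]\ge c\varepsilon,\qquad\omega:=(q_1y_1h_1'-h_1'')H+h_1(h_2'-by_2h_2).\tag{4.7}$$

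The function $\omega\in L^2(p_0)$ does not depend on $\varepsilon$. It has mean zero and is even in $y_1$, so it is orthogonal to $1$ and to $y_1$.

**Step 3: $\psi$ is determined outside a double cone.** The residual $r=m-\alpha I-g$ is $C$-Lipschitz, and $\|r(y)\|\le C(1+\|y\|)$. Define

$$\chi:=-\operatorname{div}r-\langle r,\nabla\log p_\varepsilon\rangle.$$

Monotonicity of $g$ gives

$$y_2g_2(y)\ge y_2g_2(y_1,0)\ge-C(1+|y_1|)|y_2|.$$

Also, $-\nabla\log p_\varepsilon=(q_1y_1,q_2y_2)+O(1)$. With (4.4), these bounds yield

$$\chi(y)\le-bq_2y_2^2+C(1+|y_1|)(1+\|y\|)\quad\text{almost everywhere}.$$

For a large constant $C_1$, we therefore have $\chi<0$ almost everywhere outside

$$P:=\{y:|y_2|\le C_1(1+|y_1|)\}.$$

Let $\tilde\psi$ be the supremum of the tangent planes of $\psi$ at points of $P$. It is convex, satisfies $\tilde\psi\le\psi$, and equals $\psi$ on $P$. It grows at most quadratically, so its gradient grows at most linearly and lies in $\mathcal C$. By (3.1) and integration by parts,

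$$0\le\mathbb E_\varepsilon\langle r,\nabla(\psi-\tilde\psi)\rangle=\mathbb E_\varepsilon\big[(\psi-\tilde\psi)\chi\big].$$

The sign of $\chi$ forces $\psi=\tilde\psi$ everywhere.

**Step 4: the range of $g$ has small area.** Set $\delta=a/(6C_1)$ and

$$\Omega=[-a,a]\times[-\delta,\delta],\qquad Q=[-9,9]\times[-10C_1,10C_1].$$

We claim that, for small $\varepsilon$, every $z\in P$ with $g(z)\in2\Omega$ lies in $Q$. It suffices to show $|z_1|\le9$, so suppose $|z_1|\ge4$. Let $z'=(4\operatorname{sign}z_1,0)$. By Step 1, $g(z')=(4a\operatorname{sign}z_1,0)+o(1)$. Monotonicity gives

$$0\le\langle g(z)-g(z'),z-z'\rangle\le-a(|z_1|-4)+3\delta|z_2|\le-a(|z_1|-4)+\frac a2(1+|z_1|).$$

This proves the claim.

Now let $y\in\mathbb R^2$ satisfy $g(y)\in\Omega$. By Step 3, there are points $z^k\in P$ whose tangent planes tend to $\psi(y)$ at $y$. Since $\psi$ is convex with $\Lambda$-Lipschitz gradient,

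$$\|g(y)-g(z^k)\|^2\le2\Lambda\big(\psi(y)-\psi(z^k)-\langle g(z^k),y-z^k\rangle\big)\to0.$$

Eventually $z^k\in Q$, and compactness gives $g(y)\in g(Q)$.

The convex set $\mathcal D=\operatorname{dom}\psi^*$ contains the range of $g$, and its interior is contained in that range [17, Theorems 23.4 and 23.5]. Its boundary has zero area. By the area formula and (4.6),

$$|\mathcal D\cap\Omega|\le|g(Q)|\le\int_Q\det\nabla^2\psi\le\Lambda\int_Q\partial_2g_2\le C\varepsilon^2.\tag{4.8}$$

**Step 5: a thin convex set is nearly straight.** The set $\mathcal D$ contains the two points $g(\pm2,0)$, which tend to $(\pm2a,0)$. Hence $\mathcal D\cap\Omega$ contains a segment

$$\{(t,s_0+s_1t):|t|\le a\},\qquad s_0,s_1\to0.$$

Let $o=(0,s_0)$ and take any $\xi\in\mathcal D$. For $\vartheta=c/(1+\|\xi\|)$ with $c$ small, the point $o+\vartheta(\xi-o)$ lies in $\mathcal D\cap\Omega$. With the segment, it spans a triangle of area $a\vartheta|\xi_2-s_0-s_1\xi_1|$. Applying (4.8) with $\xi=g(y)$ gives

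$$|g_2-s_0-s_1g_1|\le C\varepsilon^2(1+\|g\|)\quad\text{on }\mathbb R^2.$$

Finally, $g_1=ay_1+e_1$, and $\omega$ is orthogonal to $1$ and $y_1$. By (4.6),

$$\mathbb E_0[g_2\,\omega]=s_1\mathbb E_0[e_1\omega]+O(\varepsilon^2)=o(\varepsilon).$$

This contradicts (4.7). ∎

**Corollary 4.7 (Multiple reconstructions).** *Let $\alpha,\eta\in(0,1)$, $\lambda\in(0,1]$ and $A=I$. There are a strongly log-concave prior on $\mathbb R^2$ and a tolerance $\kappa>0$ with the following property. For every LPN $f$ of modulus $\alpha$ whose loss is within $\kappa$ of the infimum, there is an observation $y$ for which the objective (1.1) of $f^{(\lambda)}$ has at least two global minimizers. Each is a fixed point of (PnP-PGD). With the posterior mean in place of $f$, the fixed point is unique for every $y$.*

*Proof.* Put $\Lambda=(1+\frac1{1-\eta})/\lambda$. By Theorem 4.6, choose a prior with $\operatorname{Lip}(m)<1$ and $\operatorname{Lip}(f^\star_\alpha)>\Lambda$. The iteration with $m$ is then a contraction.

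The $\Lambda$-Lipschitz maps form a closed subset of $L^2(p)$. By Proposition 3.2, there is thus a $\kappa>0$ such that no LPN within $\kappa$ of the infimum is $\Lambda$-Lipschitz. For such an $f$, the map $f^{(\lambda)}$ is not $\frac1{1-\eta}$-Lipschitz. Its potential $\Psi$ therefore has a conjugate that is not $(1-\eta)$-strongly convex. In other words,

$$F_0:=\frac\eta2\|\cdot\|^2+R=\Psi^*-\frac{1-\eta}{2}\|\cdot\|^2$$

is not convex. It is continuous and grows at least quadratically, since $R$ is bounded below [15].

Choose $x$ with $F_0^{**}(x)<F_0(x)$, and choose $y$ with $\eta y\in\partial F_0^{**}(x)$. By Danskin's theorem,

$$x\in\partial F_0^*(\eta y)=\operatorname{conv}\,\operatorname{argmin}\big(F_0-\langle\eta y,\cdot\rangle\big).$$

The point $x$ is not itself a minimizer, since $F_0=F_0^{**}$ at every minimizer. Hence there are at least two minimizers. The function being minimized is (1.1), up to a constant.

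A step of (PnP-PGD) lowers (1.1) by at least $\frac{1-\eta}2\|x_{k+1}-x_k\|^2$ [15]. Every global minimizer is therefore a fixed point. ∎

### 4.4. Averaging the Training Target

An LPN of modulus $\alpha$ is an average of the identity and the gradient of a convex function. Both effects above disappear if the target is averaged in the same way.

**Proposition 4.8.** *For $\beta\in[0,1)$, train LPNs of modulus $\alpha$ on*

$$\mathcal L_\beta(f):=\mathbb E\|f(Y)-\beta Y-(1-\beta)X\|^2.$$

1. *If $\beta\ge\alpha$, minimizing sequences converge to $\beta I+(1-\beta)m$. This map determines the prior, and its regularizer is convex whenever the prior is log-concave.*
2. *If $\beta<\alpha$, they converge to $\beta I+(1-\beta)f^\star_{\alpha'}$, where $\alpha'=\frac{\alpha-\beta}{1-\beta}\in(0,1)$. Both collapse and Lipschitz blow-up then occur.*

*Proof.* As in Proposition 3.2, minimizing sequences converge to the minimizer of $\mathcal L_\beta$ over $\alpha I+\mathcal C$.

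(1) By (2.1), $m\in\mathcal C$. The unconstrained minimizer $\beta I+(1-\beta)m$ therefore lies in $\alpha I+\mathcal C$. It determines $\nabla\log p$, hence $p$, and hence the prior by Fourier deconvolution. For a log-concave prior, its Jacobian lies between $\beta I$ and $I$. The conjugate of its potential is then $1$-strongly convex, so the regularizer is convex.

(2) The substitution $f=\beta I+(1-\beta)\tilde f$ maps $\alpha'I+\mathcal C$ onto $\alpha I+\mathcal C$, and $\mathcal L_\beta(f)=(1-\beta)^2\mathcal L(\tilde f)$. Apply Theorems 4.2 and 4.6 at modulus $\alpha'$. ∎

The architecture is unchanged, so the convergence guarantees of [15] still apply.

## 5. Conclusion and Future Work

Under the squared error, the strong convexity modulus of an LPN decides which features of the prior can be learned. Priors below a sharp, dimension-free threshold leave only their mean, and no later averaging or scaling can restore them. Priors with directions on both sides of the threshold can produce nonconvex regularizers from log-concave data. The target $\alpha Y+(1-\alpha)X$ avoids both effects.

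These results concern the population loss. They do not establish the cause of the loss of reconstruction quality reported in the CT experiments of [15]. Theorem 4.6 also does not show that the steep region carries much probability, and the tolerance in Corollary 4.7 may be very small. What they rule out is a convexity or uniqueness guarantee based on log-concavity and accurate training alone.

Two questions remain open. The first is whether $2c_*^2$ in Corollary 4.3 can be replaced by $2$, which Theorem 4.2(2) shows would be optimal. The second is whether the proximal matching loss of [6] has a similar threshold.

## Supplementary Materials

### SM1. Existence of the Ideal LPN

The density argument follows [5, 11].

*Proof of Proposition 3.2.* Clearly $\mathcal C$ is a convex cone.

**Closedness.** Suppose $\nabla\psi_j\to g$ in $L^2(p)$, with each $\psi_j$ convex. Normalize the $\psi_j$ to have mean zero on the unit ball. Since $p$ is bounded below on balls, the Poincaré inequality shows that $\psi_j$ converges in $H^1_{\rm loc}$. For convex functions, this implies locally uniform convergence to a convex limit, whose gradient is $g$.

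**Density.** Let $\nabla\psi\in\mathcal C$. For large $L$, the function $\psi_L(y)=\inf_z\{\psi(z)+L\|y-z\|\}$ is convex and $L$-Lipschitz. Its gradient equals $\nabla\psi$ almost everywhere on $\{\|\nabla\psi\|<L\}$, and has norm at most $\|\nabla\psi\|$ elsewhere. By dominated convergence, we may assume that $\psi$ is Lipschitz.

Pointwise convergence of convex functions implies almost everywhere convergence of their gradients [17, Theorem 24.5]. Under a common Lipschitz bound, it therefore implies convergence in $L^2(p)$. Gaussian mollification now gives the density of the smooth class. The same fact lets us replace $\psi$ by a maximum of finitely many supporting affine functions $\ell_1,\dots,\ell_k$.

For $t>0$, define $\phi_1=\ell_1$ and

$$\phi_{i+1}=\ell_{i+1}+t^{-1}\varrho\big(t(\phi_i-\ell_{i+1})\big).$$

The slopes of $\varrho$ lie in $[0,1]$ and tend to $1$ at $+\infty$. Hence $\nabla\phi_k$ lies in the convex hull of the $\nabla\ell_i$. Moreover, $\phi_k\to\max_i\ell_i$ uniformly as $t\to\infty$. The function $\varrho(\phi_k+c)$ is an ICNN of width one, and its gradient tends to $\nabla\phi_k$ in $L^2(p)$ as $c\to\infty$.

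**Convergence.** For $g\in\mathcal C$,

$$\mathcal L(\alpha I+g)=\|g-(m-\alpha I)\|^2_{L^2(p)}+\mathbb E\|m(Y)-X\|^2.$$

By density, the infimum over LPNs equals the minimum over $\mathcal C$. The projection theorem for closed convex cones gives (3.1), together with

$$\|g-g^\star\|^2_{L^2(p)}\le\mathcal L(\alpha I+g)-\mathcal L(f^\star_\alpha).$$

Every minimizing sequence therefore converges to $f_\alpha^\star$. ∎

### SM2. The Threshold $K=\sigma$

Since $2w(K)<1$ exactly when $K<\sigma$, Theorem 4.2 shows that a single modulus collapses all priors dominated by $KG$ if and only if $K<\sigma$. Block, Jia, Polyanskiy and Rakhlin [2] found a transition at the same point for smoothed empirical measures and for log-Sobolev inequalities of Gaussian mixtures. The use of a rare, distant atom in the proof of Theorem 4.2(2) follows their examples.
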